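\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lk}{\operatorname{lk}}
\newcommand{\PPT}{\operatorname{PPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ev}[1]{\langle\psi|#1|\psi\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{LOCC-assisted device-independent conference key capacity\\ of states with distillable links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the device-independent conference key capacity of every multipartite state in which each party can distill entanglement with at least one other party. The honest devices are loaded from copies of the state by local operations and classical communication (LOCC). Each party has a single untrusted device, and security holds against arbitrary finite-dimensional devices with memory, queried sequentially. The capacity is the largest trusted-device rate of key that stays secret under all positive partial transpositions of the state. In particular, it equals the ordinary distillable key for every distillable bipartite state and every state from which GHZ states can be distilled. For an arbitrary state, $O(\log(1/\varepsilon))$ auxiliary ebits in total suffice to reach any fixed rate below the distillable key with error $\varepsilon$, however long the key is. Even without LOCC loading, we show that device-independent key can exceed distillable entanglement by any factor, and that one ebit can increase it by any amount. We also give $N$-qubit states whose device-independent and device-dependent conference key rates differ by a factor exponential in $N$.
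\end{abstract}

\maketitle

\section{Introduction}

Device-independent (DI) protocols derive the secrecy of a key from observed correlations, with no model of the measuring apparatus~\cite{E91,VV14,ADFRV18}. They exist for two users and for conferences of $N$ users~\cite{RMW18}. A basic question is how much key is lost, compared with the device-dependent rate $K_{DD}$, by giving up trust in the apparatus.

Christandl, Ferrara and Horodecki~\cite{CFH21} showed that almost all of it can be lost. If a state $\rho$ has a positive partial transpose (PPT), then $\rho^\Gamma$ reproduces all of its statistics, and $\rho^\Gamma$ may contain far less key. They expressed the hope that DI key could be bounded in terms of distillable entanglement, which would give bounds beyond PPT states. Further upper bounds appeared in Refs.~\cite{AL21,KHD22}. Horodecki, Winczewski and Das~\cite{HWD22} studied such bounds and the gap for conference keys, and asked whether the gap can occur on $N$ qubits.

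Much less is known about achievability. Distilled ebits can be certified and turned into DI key. Most of the key of a mixed state, however, may be held in private states~\cite{HHHO05,HHHO09}, whose secrecy depends on a shield divided between the parties. V\'ertesi~\cite{Ver27} recently showed that a particular PPT state yields DI key, with a certified rate of $6\cdot10^{-85}$, refuting a conjecture of Ref.~\cite{AL21}. To our knowledge, no general method was available for certifying the key of private states with one device per party.

We give such a method, and it is optimal in rate. We consider the capacity $C_{DI}(\rho)$, for which the honest devices may be loaded from copies of $\rho$ by untrusted LOCC before they receive any input. Devices of this kind are among those considered in Ref.~\cite{CFH21}, and the transposition attack applies to them. Call a party \emph{isolated} if it cannot distill ebits at a positive rate with any other party, even with the help of the rest. Our first main result (Theorem~\ref{thm:cap}) is that
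\begin{equation}
C_{DI}(\rho)=K_\Gamma(\rho)\qquad\text{if no party is isolated}.
\end{equation}
Here $K_\Gamma$ is the trusted-device rate of key that remains secret under every positive partial transposition of $\rho$. For these states, transposition is therefore the only source of a gap. For two parties we obtain
\begin{equation}
E_D(\rho)>0\quad\Longrightarrow\quad C_{DI}(\rho)=K_{DD}(\rho),
\end{equation}
however small the distillable entanglement $E_D$ is. The same holds for channels with positive two-way quantum capacity.

Our second main result (Theorem~\ref{thm:ebits}) covers all states. Any rate below $K_{DD}$ becomes device independent once the devices hold a stock of ebits whose size does not depend on the length of the key.

Both results rest on a Bell test for approximate private states (Theorem~\ref{thm:test}). It lives in the usual model of repeated measurements on a fixed state, with no loading stage. It shows that DI key can exceed $E_D$ by any factor, and that DI key is lockable. We also answer the question of Ref.~\cite{HWD22} about qubits for all large $N$.

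The test builds on earlier ideas. With trusted devices, Horodecki, Leung, Lo and Oppenheim~\cite{HLLO06} verified private states by teleporting a small sample. Teleportation into self-tested Pauli measurements, a DI form of Buscemi's games~\cite{Bus12}, certifies states in networks~\cite{BSCA18,SBRAH23}. In this way Sekatski and Pauwels~\cite{SP25} certify any mixed state up to a sum of partial transposes, and they suggest using many copies to sharpen the certificate. Local Bell tests likewise reduce DI security to device-dependent security~\cite{Lim13,BKS26}. All these DI schemes use additional devices that are assumed to be separated from the main ones.

Our new step removes that assumption. One device must teleport its own system and also measure the system it receives. It could cheat by choosing the teleportation message after seeing the measurement result. We prevent this by hiding the observable of interest in a random maximal commuting set of Pauli operators (Lemma~\ref{lem:dec}). Passing from approximate commutation to a Pauli twirl, and using a spectral gap to do so, are techniques from interactive proofs~\cite{NW19,dlS22}.

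Section~\ref{sec:def} defines the rates. Section~\ref{sec:test} constructs and analyzes the test. Section~\ref{sec:cap} proves the capacity theorems, and Section~\ref{sec:ex} gives the examples. Standard entropic tools are collected in the appendices.

\section{Device-independent and device-dependent key rates}\label{sec:def}

Physical systems have finite dimension, with no bound on the dimension used by the adversary, Eve. LOCC operations have finitely many rounds and outcomes. Logarithms are binary, and $\Phi$ is the ebit $(|00\rangle+|11\rangle)/\sqrt2$. There are $N\geq2$ parties. For $S\subseteq[N]$, let $\Gamma_S$ transpose the systems of the parties in $S$, and put
\begin{equation}
\PPT(\rho)=\{S\subseteq[N]:\rho^{\Gamma_S}\geq0\}.
\end{equation}
For a product operator $V=\bigotimes_vV_v$ we have
\begin{equation}\label{eq:conj}
(V\rho V^\dagger)^{\Gamma_S}=V^{(S)}\rho^{\Gamma_S}V^{(S)\dagger},
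\end{equation}
where $V^{(S)}$ is obtained by complex conjugation of the factors in $S$.

In a DI protocol each party has one device, which receives one classical input and returns one classical output per round. The devices may share any initial state with Eve, apply any local instruments, and keep quantum memory. They cannot communicate. The parties have trusted randomness, trusted classical processing and an authenticated public channel. They either abort publicly or output strings $K_1,\dots,K_N$.

The protocol has \emph{error} $\varepsilon$ if the honest devices cause an abort with probability at most $\varepsilon$, and if for all devices
\begin{equation}\label{eq:sec}
\tfrac12\big\|\rho^{\rm acc}_{K_1\dots K_NE}-\tau_{K_1\dots K_N}\otimes\rho^{\rm acc}_E\big\|_1\leq\varepsilon .
\end{equation}
Here $\rho^{\rm acc}$ is the subnormalized final state on acceptance, $\tau$ is a uniform common string, and $E$ includes the public transcript. A rate is achievable if it can be approached with error tending to zero.

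\begin{definition}
$K_{DI}(\omega)$ is the supremum of the achievable rates per round when the honest devices apply a fixed family of local measurements to a fresh copy of $\omega$ in each round. $C_{DI}(\rho)$ is the supremum of the achievable rates per copy of $\rho$ when the initial state of the honest devices is prepared from $\rho^{\otimes n}$ by LOCC.
\end{definition}

The preparation is not trusted, since Eq.~\eqref{eq:sec} must hold for every initial state.

A \emph{keyed state} $\gamma$ consists of $q$ qubits per party, the first $\log D$ of which form that party's key register. Measuring these registers in the computational basis gives \emph{digits} $K_1,\dots,K_N$, each with $D$ values. We write $\Pi_z$ for the projector onto $K_1=z$. In $H(K_1|E)_\gamma$, the system $E$ purifies $\gamma$.

\begin{definition}
The transposition-robust key of $\rho$ is
\begin{equation}\label{eq:KG}
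K_\Gamma(\rho)=\sup_{k,\gamma}\frac1k\Big[\min_{S\in\PPT(\rho)}H(K_1|E)_{\gamma^{\Gamma_S}}-\max_vH(K_1|K_v)_\gamma\Big],
\end{equation}
where $\gamma$ ranges over the keyed states obtainable from $\rho^{\otimes k}$ by LOCC.
\end{definition}

Keeping only $S=\emptyset$ gives the regularized Devetak--Winter expression for $K_{DD}(\rho)$~\cite{DW05,HHHO09}. By Eq.~\eqref{eq:conj}, each $\gamma^{\Gamma_S}$ in Eq.~\eqref{eq:KG} is a state obtainable from $(\rho^{\Gamma_S})^{\otimes k}$ by LOCC. Hence
\begin{equation}\label{eq:KGupper}
K_\Gamma(\rho)\leq\min_{S\in\PPT(\rho)}K_{DD}(\rho^{\Gamma_S}).
\end{equation}
Full transposition does not change the entropies. Thus $K_\Gamma(\rho)=K_{DD}(\rho)$ whenever $\PPT(\rho)=\{\emptyset,[N]\}$.

The \emph{leakage} of a keyed state $\sigma$ with purifying system $E$ is
\begin{equation}\label{eq:lk}
\lk(\sigma)=\tfrac12\Big\|\sigma_{K_1E}-\frac{\one}{D}\otimes\sigma_E\Big\|_1
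=\max_{0\leq\tau_z\leq\sigma}\ \sum_z\Tr\Big[\Big(\Pi_z-\frac{\one}{D}\Big)\tau_z\Big].
\end{equation}
The second form holds because effects on $E$ steer $\sigma$ to exactly the operators between $0$ and $\sigma$. It shows that $\lk$ is concave and invariant under full transposition. The first form shows that $\lk$ is continuous, since the canonical purification is.

\begin{definition}
Let $0<\delta\leq1/4$. A keyed state $\gamma$ is \emph{$\delta$-private} if all its digits agree with probability at least $1-\delta$, and $\lk(\gamma^{\Gamma_S})\leq\delta$ for every $S\in\PPT(\gamma)$.
\end{definition}

Throughout we use the abbreviation
\begin{equation}
\beta=6\delta\log D+g(3\delta),\qquad g(x)=(1+x)\log(1+x)-x\log x .
\end{equation}

\section{A Bell test for private states}\label{sec:test}

Fix a permutation $v\mapsto v^+$ of the parties without fixed points, with inverse $v\mapsto v^-$. Let $\Phi_M=\bigotimes_v\Phi^{\otimes M}_{Q_vQ'_v}$, where party $v$ holds $Q_v$ and party $v^+$ holds $Q_v'$.

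\begin{theorem}\label{thm:test}
Let $\gamma$ be $\delta$-private, with $q$ qubits per party and $D$ key values. For every integer $L\geq1$ and all sufficiently large $t$,
\begin{equation}
K_{DI}\big(\gamma^{\otimes Lt}\otimes\Phi_{3Nqt}\big)\geq Lt\,\big[\log D-(2L+2)\beta\big].
\end{equation}
\end{theorem}

Each link thus carries only $3Nq/L$ ebits per copy of $\gamma$. The rest of this section proves the theorem. We split the copies into $L$ \emph{blocks} of $t$ copies each, and put $b=qt$ and $M=3Nb$.

\subsection{The honest device}

Let $W(w)$, $w\in\mathbb F_2^{2M}$, be the tensor products of $\one,X,Y,Z$. We write $w\perp w'$ if $W(w)$ and $W(w')$ commute. A \emph{context} $\cL$ is a maximal subspace of mutually commuting labels. Measuring it means measuring the joint eigenbasis $\{\Pi^{\cL}_u\}$. An outcome $u$ specifies an eigenvalue $u(w)=\pm1$ for each $w\in\cL$.

Party $v$ has one input called \textsf{generate}, on which it measures and outputs its $Lt$ digits. Every other input consists of a context $\cL$ and a command. The device measures $\cL$ on $Q'_{v^-}$, outputs the result, and also executes the command. There are three kinds of command.
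\begin{itemize}
\item $(\textsf{check},\cL')$: measure $\{(\Pi^{\cL'}_{u})^T\}$ on $Q_v$ and output the result.
\item \textsf{key}: measure and output the $Lt$ digits.
\item $(\textsf{send},\ell,U)$, with $\ell\in[L]$ and $U$ an $M$-qubit Clifford unitary modulo phase: apply $\bar U$ to $Q_v$. Then make the teleportation measurement on the local part of block $\ell$ and the first $b$ qubits of $Q_v$. Output its result $m\in\mathbb F_2^{2b}$, together with the string $\kappa$ of local digits in blocks $1,\dots,\ell-1$.
\end{itemize}
Call the resulting behavior $P$. After a \textsf{send} command, an observable $C$ of the teleported system corresponds to the observable
\begin{equation}
j_{U,m}(C)=U^\dagger\big(W(m)CW(m)\otimes\one\big)U
\end{equation}
of $Q_v'$. The map $j_{U,m}$ is a unital $*$-homomorphism.

\subsection{Structure of an arbitrary realization}

We first study exact realizations of $P$. To allow a compactness argument later, we admit \emph{commuting realizations}. These consist of a unit vector $\psi$, mutually commuting von Neumann algebras $\mathcal A_1,\dots,\mathcal A_N,\mathcal A_E$, and POVMs in the $\mathcal A_v$ that reproduce $P$.

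We may assume that $C\in\mathcal A_v$ and $C\psi=0$ imply $C=0$. Indeed, let $e_v\in\mathcal A_v$ be the support projection of the state on $\mathcal A_v$, and compress all operators by $\prod_ve_v$. This makes the state faithful on each party's algebra. It preserves commutation between parties and all joint probabilities, including those that involve Eve.

The next lemma is a Pauli self-test of a familiar kind~\cite{Mer90,BSCA18}. We prove the form that we need.

\begin{lemma}\label{lem:rigid}
There are self-adjoint unitaries $A_v(w)\in\mathcal A_{v^+}$ and $B_v(w)\in\mathcal A_v$ with the following properties.
\begin{enumerate}
\item[(a)] $A_v(w)\psi=B_v(w)\psi$, and $B_v(w')$ commutes with $A_{v^-}(w)$ for all $w,w'$.
\item[(b)] If $G$ is an effect of party $v^+$ with context $\cL$ and result $u$, then $GA_v(w)=A_v(w)G=u(w)G$ for $w\in\cL$.
\item[(c)] There are a unital $*$-representation $\pi_v$ of the $M$-qubit matrices and a self-adjoint unitary $\Delta_v$ commuting with it, such that $A_v(w)=J_v(W(w))$, where
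\begin{equation}
J_v=J_v^++J_v^-,\qquad J_v^+(C)=\frac{\one+\Delta_v}2\,\pi_v(C),\qquad J_v^-(C)=\frac{\one-\Delta_v}2\,\pi_v(C^T).
\end{equation}
Up to a phase, $\Delta_v$ is a product of three of the $A_v(w)$. For any command, the marginal effect of the result $u$ is $J_v(\Pi^{\cL}_u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any input of $v^+$ whose context contains $w$, and let $A$ be the sum of its effects weighted by $u(w)$. Define $B$ in the same way from the result of any \textsf{check} command of $v$ with $w\in\cL'$. These are commuting self-adjoint contractions with $\ev{AB}=1$. Hence $A\psi=B\psi$ and $A^2\psi=B^2\psi=AB\psi=\psi$. By faithfulness, $A$ and $B$ do not depend on the chosen inputs, and both square to $\one$. Call them $A_v(w)$ and $B_v(w)$.

An effect with result $u$ lies below the projection $(\one+u(w)A)/2$, which gives (b). Applying (b) to the \textsf{check} inputs completes (a).

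Drop the index $v$. Any two commuting labels lie in a common context, so (b) gives
\begin{equation}\label{eq:mult}
w\perp w',\quad W(w)W(w')=\pm W(w+w')\quad\Longrightarrow\quad A(w)A(w')=\pm A(w+w')
\end{equation}
with the same sign. Let $\hat X_i,\hat Y_i,\hat Z_i$ be the operators $A(w)$ for the Pauli matrices on qubit $i$. Those with different $i$ commute, and each $A(w)$ is the corresponding product of them.

Put $\Delta_i=\mathrm i\hat X_i\hat Z_i\hat Y_i$. The relation $(X\otimes X)(Z\otimes Z)=-Y\otimes Y$ gives $\Delta_i\Delta_j=\one$ for $i\neq j$. Since $M\geq3$, all $\Delta_i$ equal one unitary $\Delta$ with $\Delta^2=\one$. It commutes with the operators of each qubit, because it can be written using another qubit. Squaring $\mathrm i\hat X_i\hat Z_i=\Delta\hat Y_i$ shows that $\hat X_i$ and $\hat Z_i$ anticommute. They therefore generate a representation $\pi$, and $\hat Y_i=\Delta\pi(Y_i)$. As $Y^T=-Y$, this gives $A(w)=J(W(w))$. The last claim follows from $\Pi^{\cL}_u=2^{-M}\sum_{w\in\cL}u(w)W(w)$ and the orthogonality of the functions $u$.
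\end{proof}

Let $\mathcal G_v$ be the finite group generated by the $A_v(w)$, and let $\mathcal T_v(C)=\E_{\xi\in\mathcal G_v}\,\xi^\dagger C\xi$ be the twirl. Its values commute with $\pi_v$ and $\Delta_v$. By (a), for each $\xi\in\mathcal G_v$ there is a product $\xi'$ of the $B_v(w)$ with $\xi\psi=\xi'\psi$. Consequently, the norm $\|C\|_\psi=\|C\psi\|$ on $\mathcal A_{v^+}$ is invariant under left and right multiplication by $\mathcal G_v$.

\subsection{Separating the two tasks of one device}

The following lemma is the central step. Whatever a device reports alongside a random context behaves, on average, as if it were produced without access to the register being measured. This remains true when the context is conditioned on containing a typical given observable.

\begin{lemma}\label{lem:dec}
For each context $\cL$, let $F_{\cL}\in\mathcal A_{v^+}$ be a contraction that commutes with $A_v(w)$ for all $w\in\cL$. For uniformly random $\cL$, put $F_w=\E[F_{\cL}\,|\,w\in\cL]$, so that $F_0=\E F_{\cL}$. With $\lambda=2^{(1-M)/2}$,
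\begin{equation}
\|F_0-\mathcal T_v(F_0)\|_\psi\leq32\lambda,\qquad
\E_{w\neq0}\|F_w-\mathcal T_v(F_0)\|_\psi\leq33\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Consider the walk on nonzero labels that moves from $w$ to a random context containing $w$, and then to a random nonzero $w'$ in that context. By symmetry, a nonzero $w'\neq w$ with $w'\perp w$ lies in the context with probability
\begin{equation}
a=\frac{2^M-2}{2^{2M-1}-2}=\frac1{2^{M-1}+1}.
\end{equation}
The transition matrix is therefore $[(1-a)I+aO]/(2^M-1)$, where $O_{ww'}$ is the indicator of $w\perp w'$. The numbers $2O_{ww'}-1$ form a submatrix of a Hadamard matrix of order $4^M$. So $O$ has norm at most $2^{M-1}$ on functions of mean zero, and on these functions the walk has norm at most
\begin{equation}
\frac{1-a+a2^{M-1}}{2^M-1}=\frac{2^M}{(2^M-1)(2^{M-1}+1)}\leq\lambda^2 .
\end{equation}
The walk is the conditional expectation $\E[\,\cdot\,|\,w\in\cL]$ composed with its adjoint. That expectation thus has norm at most $\lambda$ on functions of mean zero, including vector-valued ones. Applying it to $\cL\mapsto(F_{\cL}-F_0)\psi$ gives
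\begin{equation}\label{eq:exp}
\E_{w\neq0}\|F_w-F_0\|_\psi\leq\lambda .
\end{equation}

Put $d(\xi)=\|\xi^\dagger F_0\xi-F_0\|_\psi$. Invariance of the norm gives $d(\xi_1\xi_2)\leq d(\xi_1)+d(\xi_2)$. Since $F_w$ commutes with $A_v(w)$, Eq.~\eqref{eq:exp} shows that the mean of $d(A_v(w))$ over all $w$ is at most $2\lambda$.

Now fix $w$ and choose $w'$ uniformly in $w^\perp$. Then $w+w'$ is also uniform in $w^\perp$, which contains at least half of all labels. By Eq.~\eqref{eq:mult},
\begin{equation}
d(A_v(w))\leq\E_{w'}\big[d(A_v(w'))+d(A_v(w+w'))\big]\leq8\lambda .
\end{equation}
Every element of $\mathcal G_v$ is, up to a phase, of the form $A_v(w)$ or $\Delta_vA_v(w)$. Hence $d(\xi)\leq32\lambda$ on $\mathcal G_v$. Averaging over $\xi$ proves the first bound, and Eq.~\eqref{eq:exp} then gives the second.
\end{proof}

Fix a block $\ell$. Let $\bar G^{v,U}_{m,\kappa}$ be the effect for the answer $(m,\kappa)$ of party $v$ to $(\textsf{send},\ell,U)$, summed over $u$ and averaged over contexts. Put $G^{v,U}_{m,\kappa}=\mathcal T_{v^-}(\bar G^{v,U}_{m,\kappa})$. These operators form a POVM in $\mathcal A_v$ that commutes with every $\pi_{v'}$ and $\Delta_{v'}$.

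For $S\subseteq[N]$, let $J_v^S$ be $J_v^-$ if $v\in S$, and $J_v^+$ otherwise. For $0\leq\Omega\in\mathcal A_E$, define an operator $\sigma_S(\kappa,\Omega)$ on the space of one block by
\begin{equation}\label{eq:extract}
\Tr\Big[\sigma_S(\kappa,\Omega)^{\Gamma_S}\bigotimes_vC_v\Big]
=\E_{U_1,\dots,U_N}\sum\ \ev{\,\Omega\prod_vG^{v,U_v}_{m_v,\kappa_v}\,J_v^S\big(j_{U_v,m_v}(C_v)\big)}.
\end{equation}
The $U_v$ are independent and uniform, and the sum is over all $m_v,\kappa_v$ with $\kappa_1=\kappa$.

This operator is linear in $\Omega$, and it is positive. To see positivity, replace $C_v$ by $C_v^T$ for $v\in S$. The maps applied to the $C_v$ then become $*$-homomorphisms with commuting ranges, so together they represent the matrix algebra of the block. The remaining factor $\Omega\prod_vG^{v,U_v}_{m_v,\kappa_v}$ is positive and commutes with that representation.

Write $\sum_\kappa\sigma_S(\kappa,\one)=r_S\sigma_S$, with states $\sigma_S$ and probabilities $r_S$.

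\begin{lemma}\label{lem:tomo}
$\big\|\sum_Sr_S\sigma_S^{\Gamma_S}-\gamma^{\otimes t}\big\|_1\leq\zeta:=47N\,2^{-Nb/2}$.
\end{lemma}

\begin{proof}
Fix $b$-qubit Pauli operators $C_1,\dots,C_N$ and draw the $U_v$. We have
\begin{equation}
j_{U_v,m}(C_v)=s_v(m)W(w_v),
\end{equation}
where $s_v(m)=\pm1$ and $w_v$ does not depend on $m$. If $C_v=\one$ then $w_v=0$. Otherwise $w_v$ is uniform among the nonzero labels.

Give each party $v$ the command $(\textsf{send},\ell,U_v)$ and an independent uniform context containing $w_{v^-}$. If its answers are $u_v$ and $m_v$, record the number $\prod_vs_v(m_v)\,u_v(w_{v^-})$. For the honest device, and hence for every realization of $P$, its mean is $\Tr[\gamma^{\otimes t}\bigotimes_vC_v]$.

Let $F^v_{\cL}$ be the sum of the effects of party $v$ weighted by $s_v(m)$. It depends on $U_v$. By Lemma~\ref{lem:rigid}(b) it satisfies the hypothesis of Lemma~\ref{lem:dec}, and the same mean equals
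\begin{equation}
\E_{U_1,\dots,U_N}\ev{\prod_vF^v_{w_{v^-}}A_{v^-}(w_{v^-})}.
\end{equation}
Since $v^-\neq v$, the label $w_{v^-}$ is independent of $U_v$. We may therefore replace $F^v_{w_{v^-}}$ by $\mathcal T_{v^-}(F^v_0)$, one party at a time, at a total cost of at most $33N\lambda$. After these replacements all factors commute, and the expression is the sum of Eq.~\eqref{eq:extract} over $S$ and $\kappa$, with $\Omega=\one$.

All Pauli expectations of the difference in the lemma are thus at most $33N\lambda$ in modulus. By Parseval's identity and the Cauchy--Schwarz inequality, its trace norm is at most $2^{Nb}\cdot33N\lambda\leq\zeta$.
\end{proof}

A single copy of $\gamma$ might decompose into transposes of insecure states. The next lemma excludes this for many copies, because one set $S$ must serve the whole block. Let $\sigma_{S,j}$ be the marginal of $\sigma_S$ on copy $j$.

\begin{lemma}\label{lem:sector}
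For all $t$ above a threshold that depends only on $\gamma$ and $\delta$,
\begin{equation}
\frac1t\sum_{j=1}^t\sum_Sr_S\lk(\sigma_{S,j})\leq2\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar\sigma_S=t^{-1}\sum_j\sigma_{S,j}$. Fix an informationally complete product measurement on one copy, and let $\nu$ be its outcome distribution on $\gamma$. Apply it to all $t$ copies, and let $\hat\nu$ be the empirical distribution. On $\gamma^{\otimes t}$ we have $\E\|\hat\nu-\nu\|_1=O(t^{-1/2})$.

Since the effects are products, each $\sigma_S^{\Gamma_S}$ also defines a probability distribution on outcomes. By Lemma~\ref{lem:tomo}, the mixture of these distributions satisfies $\E\|\hat\nu-\nu\|_1\leq O(t^{-1/2})+2\zeta$. Given $S$, the mean of $\hat\nu$ is the outcome distribution of $\bar\sigma_S^{\Gamma_S}$. Jensen's inequality and informational completeness now yield
\begin{equation}\label{eq:sector}
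\sum_Sr_S\|\bar\sigma_S-\gamma^{\Gamma_S}\|_1=O(t^{-1/2}+\zeta),
\end{equation}
with a constant that depends only on $N$ and $q$.

There is a constant $c=c(\gamma,\delta)$ such that $\lk(\sigma)\leq\frac32\delta+c\|\sigma-\gamma^{\Gamma_S}\|_1$ for all states $\sigma$ and all $S$. For $S\in\PPT(\gamma)$ this follows from continuity and $\lk\leq1$. For other $S$ it holds because $\gamma^{\Gamma_S}$ is at positive distance from the set of states. Apply this bound to $\bar\sigma_S$, and use Eq.~\eqref{eq:sector} and the concavity of $\lk$.
\end{proof}

\subsection{Secrecy of the generated key}

Consider the following \emph{readout experiment} for block $\ell$. Choose $U$ uniformly. Party $1$ receives $(\textsf{send},\ell,U)$ and a uniform context. Party $1^+$ receives \textsf{key} and the context whose eigenbasis is $U^\dagger$ applied to the computational basis.

For a string $z=(z_1,\dots,z_t)$, let $\Pi_z$ project onto these values of the digits of party $1$ in the block. Each $j_{U,m}(\Pi_z)$ is a sum of projectors of the chosen context. So $U$, $m$ and the result $u$ of party $1^+$ determine a string $z$. For the honest device it is the string of teleported digits. By Lemma~\ref{lem:rigid}(c), the effect of the outcome $(\kappa,z)$ is
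\begin{equation}\label{eq:O}
O_{\kappa,z}=\E_U\sum_m\bar G^{1,U}_{m,\kappa}\,J_1\big(j_{U,m}(\Pi_z)\big).
\end{equation}
Denote its marginals by $O_{\kappa,z_{\leq j}}$. Given effects $\Omega_{\kappa,z_{\leq j}}\in\mathcal A_E$, put
\begin{equation}
\mathcal V=\frac1t\sum_{j=1}^t\ \sum_{\kappa,z_{\leq j}}\ev{\big(O_{\kappa,z_{\leq j}}-D^{-1}O_{\kappa,z_{<j}}\big)\Omega_{\kappa,z_{\leq j}}}.
\end{equation}
In a finite-dimensional realization, the maximum of $\mathcal V$ over Eve's effects is the mean over $j$ of the trace distance of $z_j$ from uniform, given $\kappa$, $z_{<j}$ and $E$.

\begin{proposition}\label{prop:exact}
For $t$ as in Lemma~\ref{lem:sector}, every commuting realization of $P$ has $\mathcal V\leq2\delta$.
\end{proposition}

\begin{proof}
Let $\xi\in\mathcal G_{1^-}\subset\mathcal A_1$, and let $\xi'$ be a product of the $B_{1^-}(w)$ with $\xi\psi=\xi'\psi$. The unitary $\xi'$ commutes with $\mathcal A_1$, with $\mathcal A_E$ and with the range of $J_1$. When $1^-=1^+$, the last statement is Lemma~\ref{lem:rigid}(a). For $\bar G\in\mathcal A_1$ it follows that
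\begin{equation}
\ev{\xi^\dagger\bar G\xi\,J_1(C)\,\Omega}=\ev{\xi'^\dagger\bar GJ_1(C)\,\Omega\,\xi'}=\ev{\bar GJ_1(C)\,\Omega}.
\end{equation}
Twirling the effects in Eq.~\eqref{eq:O} therefore does not change these expectations. Since $\Pi_z^T=\Pi_z$, Eq.~\eqref{eq:extract} gives
\begin{equation}
\ev{O_{\kappa,z}\Omega}=\sum_S\Tr[\Pi_z\,\sigma_S(\kappa,\Omega)].
\end{equation}
Define operators on copy $j$ by
\begin{equation}
\tau_{S,j,z_j}=\sum_{\kappa,z_{<j}}\Tr_{\neq j}\big[\Pi_{z_{<j}}\,\sigma_S(\kappa,\Omega_{\kappa,z_{\leq j}})\big].
\end{equation}
Positivity and linearity in $\Omega$ imply $0\leq\tau_{S,j,z_j}\leq r_S\sigma_{S,j}$. By Eq.~\eqref{eq:lk} and Lemma~\ref{lem:sector},
\begin{equation*}
\mathcal V=\frac1t\sum_{j,S,z_j}\Tr\Big[\Big(\Pi_{z_j}-\frac\one D\Big)\tau_{S,j,z_j}\Big]\leq\frac1t\sum_{j,S}r_S\lk(\sigma_{S,j})\leq2\delta .\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
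Fix $t$ as above. We claim that $P$ has a neighborhood in which every finite-dimensional realization satisfies $\mathcal V\leq3\delta$, for every block and all effects of Eve.

Otherwise, for some block, there are realizations with $\mathcal V>3\delta$ whose behaviors tend to $P$. Each defines a state on the universal $C^*$-algebra generated by the parties' POVMs and Eve's finitely many effects, in which different parties and Eve commute. Take a weak$^*$ cluster point of these states. Its GNS representation is a commuting realization of $P$ with $\mathcal V\geq3\delta$, contradicting Proposition~\ref{prop:exact}.

In this neighborhood, the chain rule, Eq.~\eqref{eq:afw} and the concavity of $g$ give
\begin{equation}\label{eq:readout}
H(z|\kappa E)\geq t(\log D-\beta)
\end{equation}
in each readout experiment.

Let $\mathbf K'=(\mathbf K'_1,\dots,\mathbf K'_L)$ be the digits reported by party $1^+$ in that experiment, grouped by blocks. In a second experiment, party $1^+$ receives the same random input, while party $1$ receives \textsf{generate} and outputs $\mathbf K$. The state of $\mathbf K'E$ is the same in both experiments.

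Compare $(\kappa,z)$ with $\mathbf K'_{\leq\ell}$ in the first experiment, and $\mathbf K'$ with $\mathbf K$ in the second. Under $P$, corresponding digits differ with probability at most $\delta$. Shrink the neighborhood so that this probability is at most $2\delta$. By Fano's inequality, each digit then has entropy at most $\beta$ given its counterpart. Using Eq.~\eqref{eq:transfer} once in each experiment gives
\begin{equation}
H(\mathbf K_\ell|\mathbf K_{<\ell}E)\geq H(\mathbf K'_\ell|\mathbf K'_{<\ell}E)-Lt\beta\geq H(z|\kappa E)-2Lt\beta .
\end{equation}
Summing over $\ell$ and using Eq.~\eqref{eq:readout}, we find
\begin{equation}\label{eq:total}
H(\mathbf K|E)\geq Lt\,[\log D-(2L+1)\beta]
\end{equation}
throughout the neighborhood. When all honest devices receive \textsf{generate}, the entropy of $\mathbf K$ given any other party's output is at most $Lt\beta$. The theorem now follows from Lemma~\ref{lem:eat} in Appendix~\ref{app:eat}.
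\end{proof}

\section{The device-independent conference key capacity}\label{sec:cap}

To apply Theorem~\ref{thm:test}, we need $\delta$ to tend to zero while the size of the shield stays proportional to the number of copies consumed.

\begin{lemma}\label{lem:amp}
Let $0<R<K_\Gamma(\rho)$. There is a constant $c_1$ such that, for every $0<\delta\leq1/4$, some $\delta$-private state $\gamma$ is obtainable from some $\rho^{\otimes k}$ by LOCC, with $\log D\geq kR$ and $q\leq c_1k$. The same holds for $0<R<K_{DD}(\rho)$ if one GHZ state is supplied and kept outside the key registers.
\end{lemma}

\begin{proof}
Choose $k_0$ and $\gamma_*$ for which the expression in Eq.~\eqref{eq:KG} exceeds $R$, and take $n$ copies of $\gamma_*$. Party $1$ announces a hash of its digits at a rate slightly above $\max_vH(K_1|K_v)$. The others decode its string, and everyone applies a second hash.

By Slepian--Wolf coding, a suitable first hash has decoding error tending to zero. By privacy amplification~\cite{DW05,Tom16}, a random two-universal second hash, at a fixed rate strictly above $k_0R$, has expected leakage tending to zero on $(\gamma_*^{\Gamma_S})^{\otimes n}$ for each $S\in\PPT(\rho)$. There are finitely many $S$, so one choice works for all of them.

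Implement this procedure by measuring only the announced value and computing everything else reversibly, discarding nothing. The output has $O(n)$ qubits per party. Its purifying system consists of Eve's original systems and a copy of the announcement. All Kraus operators are products of real matrices, so by Eq.~\eqref{eq:conj} the operation commutes with each $\Gamma_S$. For large $n$, the output therefore has disagreement probability at most $\delta$, and leakage at most $\delta$ after each transposition in $\PPT(\rho)$.

Finally, append one copy of $\rho$ outside the key registers. This leaves the leakages unchanged and ensures $\PPT(\gamma)\subseteq\PPT(\rho)$. For the last statement, use only $S=\emptyset$ and append the GHZ state, which ensures $\PPT(\gamma)=\{\emptyset,[N]\}$.
\end{proof}

\begin{theorem}\label{thm:cap}
Every $N$-partite state satisfies $C_{DI}(\rho)\leq K_\Gamma(\rho)$. If no party is isolated, then
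\begin{equation}
C_{DI}(\rho)=K_\Gamma(\rho).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We apply the attack of Ref.~\cite{CFH21} for all cuts to a single protocol. Take a protocol with error $\varepsilon\leq1/8$ and $D$ key values, whose honest devices are loaded with a state $\omega$ prepared from $\rho^{\otimes n}$. On abort, let the parties output the zero string.

Regard each party together with its honest device as one laboratory. Let it keep all local environments and a copy of the transcript. The protocol then maps $\omega$ by LOCC to a keyed state
\begin{equation}
\gamma=\sum_c\kb cc^{\otimes N}\otimes V_c\,\omega V_c^\dagger ,
\end{equation}
where $c$ is the transcript and each $V_c$ is a product operator.

Let $S\in\PPT(\rho)$, so that $\omega^{\Gamma_S}$ is a state. Load the devices with it, give Eve a purification, and conjugate the instruments of the devices in $S$. These devices are admissible and have the honest statistics. By Eq.~\eqref{eq:conj} they produce $\gamma^{\Gamma_S}$, and Eve's system together with the transcript purifies this state.

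Equation~\eqref{eq:sec} and the bound on the abort probability now give $\lk(\gamma^{\Gamma_S})\leq2\varepsilon$. The keys agree with probability at least $1-\varepsilon$. Equation~\eqref{eq:dw} with $\delta=2\varepsilon$ yields
\begin{equation}
nK_\Gamma(\rho)\geq(1-24\varepsilon)\log D-2g(6\varepsilon).
\end{equation}
Letting $\varepsilon\to0$ proves the bound.

\emph{Achievability.} By entanglement swapping, the ability to distill ebits divides the parties into classes. If nobody is isolated, every class has at least two members. Order each class cyclically to define $v\mapsto v^+$. There is a finite $c_2$ such that $\Phi_M$ can be distilled from $c_2M$ copies of $\rho$, with error tending to zero as $M\to\infty$.

Let $0<R<K_\Gamma(\rho)$. Fix $L$ and $\delta<1/(12L+12)$. Take $\gamma$ from Lemma~\ref{lem:amp} and $t$ from Theorem~\ref{thm:test}, and put $\omega=\gamma^{\otimes Lt}\otimes\Phi_{3Nqt}$. Many copies of $\omega$ can be prepared by LOCC, with vanishing total error, using at most
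\begin{equation}
Ltk+3Nqtc_2\leq Ltk\,(1+3Nc_1c_2/L)
\end{equation}
copies of $\rho$ for each copy of $\omega$. The preparation error affects only the honest abort probability. Theorem~\ref{thm:test} therefore gives
\begin{equation}
C_{DI}(\rho)\geq\frac{R\,[1-(12L+12)\delta]-(2L+2)g(3\delta)}{1+3Nc_1c_2/L}.
\end{equation}
The constants $c_1,c_2$ do not depend on $\delta$ or $L$. Let $\delta\to0$, then $L\to\infty$, and then $R\to K_\Gamma(\rho)$.
\end{proof}

\begin{corollary}\label{cor:free}
If no party is isolated and $\rho$ has a nonpositive partial transpose across every bipartition, then $C_{DI}(\rho)=K_{DD}(\rho)$. The equality holds, in particular, for all states from which GHZ states can be distilled, all distillable bipartite states, and all two-qubit states.
\end{corollary}

\begin{proof}
Under the hypothesis, $K_\Gamma=K_{DD}$. A state from which GHZ states can be distilled has no isolated party, and by Eq.~\eqref{eq:conj} it has no PPT bipartition. A two-qubit state is either distillable~\cite{HHH97} or separable, and in the latter case both rates vanish.
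\end{proof}

\begin{corollary}
Let a finite-dimensional channel have positive two-way assisted quantum capacity. If the honest devices may be loaded by adaptive LOCC-assisted use of the channel, then its DI key capacity equals its two-way assisted secret-key capacity.
\end{corollary}

\begin{proof}
Let $R$ be below the secret-key capacity. For all large $k$, a trusted protocol with $k$ channel uses, with all local registers kept, prepares a state with $K_{DD}\geq kR$, by Eq.~\eqref{eq:dw}. Tensor it with a distillable state prepared from a fixed number of uses, and apply Corollary~\ref{cor:free}. Conversely, a DI protocol run on its honest devices is a trusted protocol.
\end{proof}

So far the honest devices have used fresh ebits in every round. If they store them instead, very few are needed.

\begin{theorem}\label{thm:ebits}
Let $\rho$ be any $N$-partite state and let $0<R<K_{DD}(\rho)$. There is a constant $c=c(\rho,R)$ such that, for every $0<\varepsilon\leq1/2$ and all sufficiently large $n$, some DI protocol produces at least $nR$ key bits with error $\varepsilon$. Its honest devices are loaded by LOCC from $\rho^{\otimes n}$ and at most $c\log(1/\varepsilon)$ ebits on each link of a cycle through the parties.
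\end{theorem}

\begin{proof}
Apply the last statement of Lemma~\ref{lem:amp} at a rate between $R$ and $K_{DD}(\rho)$, with $\delta$ so small that $\log D-4\beta>kR$. Use the behavior $P$ with $L=1$. By Eq.~\eqref{eq:total} and Lemma~\ref{lem:eat}, the required rate and error are reached with $O(\log(1/\varepsilon))$ test rounds. In all other rounds every device receives \textsf{generate}.

On that input an honest device touches neither the ebits nor the appended GHZ states. It is therefore enough to store one batch of these for each test round. A batch costs a constant number of ebits per link. To keep the devices synchronized, the parties include in each input the number of earlier test rounds, as Lemma~\ref{lem:eat} permits.
\end{proof}

\section{Gaps between the key rates}\label{sec:ex}

We use the states of Refs.~\cite{HPHH08,CFH21}. Let $d=2^r\geq16$ and $p=1/(\sqrt d+1)$. Let $(h_{ij})$ be the $r$th tensor power of the Hadamard gate. On $\mathbb C^d\otimes\mathbb C^d$ put
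\begin{equation}
\mathsf X=d^{-3/2}\sum_{ij}h_{ij}\kb{ij}{ji},\qquad
\mathsf Y=d^{-1}\sum_{ij}h_{ij}\kb{ii}{jj},\qquad
\mathsf C=d^{-1}\sum_i\kb{ii}{ii}.
\end{equation}
In the basis $00,01,10,11$ of two key qubits, define
\begin{equation}
\gamma_\theta=\frac12\begin{pmatrix}
(1-p)\one/d^2&0&0&(1-p)\mathsf X\\
0&p\,\mathsf C&\theta p\,\mathsf Y&0\\
0&\theta p\,\mathsf Y&p\,\mathsf C&0\\
(1-p)\mathsf X&0&0&(1-p)\one/d^2
\end{pmatrix},\qquad\theta\in\{0,1\}.
\end{equation}
Since $d^2\mathsf X$ is unitary, the part with equal keys is an exact private bit of weight $1-p$. It has no coherence with the part with unequal keys, so $\lk(\gamma_\theta)\leq p$.

The identities $(1-p)\mathsf X^\Gamma=p\mathsf Y$ and $|\mathsf Y|=\mathsf C$ show that both states are PPT and that $\gamma_1^\Gamma=\gamma_1$. Dephasing the keys of $\gamma_0^\Gamma$ gives a separable state at relative entropy $p$. The relative entropy of entanglement bounds the distillable key~\cite{HHHO05}, so
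\begin{equation}\label{eq:small}
K_{DD}\big((\gamma_0^\Gamma)^{\otimes n}\big)\leq np .
\end{equation}

Our first example involves no LOCC loading.

\begin{corollary}
For every $0<\eta<1/2$ there are a bipartite PPT state $\sigma$ and positive integers $n$ and $m\leq\eta n$ such that
\begin{equation}
K_{DI}(\sigma)\leq\eta n,\qquad E_D(\sigma\otimes\Phi^{\otimes m})\leq\eta n,\qquad K_{DI}(\sigma\otimes\Phi^{\otimes m})\geq(1-\eta)n .
\end{equation}
Consequently, adding one ebit to a state can increase $K_{DI}$ by an arbitrarily large amount.
\end{corollary}

\begin{proof}
Take $d$ large, $L=\lceil d^{1/8}\rceil$ and $\gamma=\gamma_0^{\otimes L}\otimes\Phi$. This state is not PPT, and it is $\delta$-private with $\delta=Lp$, $\log D=L$ and $q=L(r+1)+1$. Theorem~\ref{thm:test} uses $n=L^2t$ copies of $\gamma_0$ and $m=Lt+12qt$ ebits. As $d\to\infty$, we have $m/n=O(r/L)\to0$ and $(2L+2)\beta/\log D=O(d^{-1/4})$.

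This proves the third inequality for $\sigma=\gamma_0^{\otimes n}$. The first follows from Theorem~\ref{thm:cap} and Eqs.~\eqref{eq:KGupper} and \eqref{eq:small}. The second holds because the logarithmic negativity, which bounds $E_D$~\cite{VW02}, equals $m$. If the ebits are added one at a time, some step increases $K_{DI}$ by at least $(1-2\eta)/\eta$.
\end{proof}

\begin{remark}
The order $\log(1/\varepsilon)$ in Theorem~\ref{thm:ebits} cannot be improved in general. Take $\rho=\gamma_0$ with $d$ large, and $\log(1+p)<R<K_{DD}(\gamma_0)$. Suppose a protocol uses $m$ ebits. Replace them by the maximally mixed state, which dominates $4^{-m}\Phi^{\otimes m}$, and then transpose one device. The resulting devices are accepted with probability $\alpha\geq4^{-m}(1-\varepsilon)$. They are loaded by LOCC from $(\gamma_0^\Gamma)^{\otimes n}$, which is dominated by $(1+p)^n$ times a separable state.

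If $\alpha\geq2\varepsilon$, the accepted key is within trace distance $1/2$ of ideal, so the accepted state passes some privacy test with probability at least $1/4$. A separable state passes it with probability at most $2^{-nR}$~\cite{HHHO09,WTB17}. This gives $\varepsilon/2\leq(1+p)^n2^{-nR}$, which fails for large $n$. Hence $\alpha<2\varepsilon$, and $m\geq\frac12\log(1/\varepsilon)-1$.
\end{remark}

The next example is a path of bipartite states, the kind of network used in Ref.~\cite{HWD22}. It shows that a PPT link can carry almost a full bit of DI conference key.

\begin{corollary}
The four-party state $\rho=\Phi_{12}\otimes(\gamma_1)_{23}\otimes\Phi_{34}$ is PPT across $12:34$, and $C_{DI}(\rho)\geq1-12p-2g(3p)$.
\end{corollary}

\begin{proof}
No party is isolated, and $12:34$ is the only PPT bipartition. Parties $2$ and $3$ copy their key qubits in the computational basis and teleport the copies to parties $1$ and $4$. The resulting keyed state is real and invariant under $\Gamma_{\{3,4\}}$, so it is $p$-private. Apply Eq.~\eqref{eq:dw} and Theorem~\ref{thm:cap}.
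\end{proof}

Finally, we turn to the question of Ref.~\cite{HWD22} about qubits. The gap below survives LOCC loading, whereas by Corollary~\ref{cor:free} no such gap exists for $N=2$.

\begin{proposition}
For all large $N$ there is a state $\rho_N$ of $N$ parties, each holding one qubit, with
\begin{equation}
K_{DI}(\rho_N)\leq C_{DI}(\rho_N)=O(2^{-N/4}),\qquad K_{DD}(\rho_N)=\Omega(N^{-2}).
\end{equation}
\end{proposition}

\begin{proof}
Put $r=\lfloor N/2\rfloor-4$ and split the parties into two groups. Each has three flag qubits and $r+1$ data qubits. If $N$ is odd, one group also has a spare qubit. In each group, consider the uniform superposition of the strings of weight two that have at least one flag equal to $1$. Call these two pure states $\varphi$ and $\varphi'$. Let
\begin{equation}
\rho_N=\tfrac12\,\varphi\otimes\varphi'+\tfrac12\,\tilde\gamma_0 ,
\end{equation}
where $\tilde\gamma_0$ is $\gamma_0$ on the data qubits, with all other qubits in $|0\rangle$.

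This state is PPT between the groups. By convexity, its partial transpose has relative entropy of entanglement at most $p/2$ across that cut. With trusted devices, a conference key is also a key between the groups. Theorem~\ref{thm:cap} and Eq.~\eqref{eq:KGupper} thus give $C_{DI}(\rho_N)\leq p/2=O(2^{-N/4})$.

For two parties in one group, choose a flag of that group held by neither, and measure all the other qubits of the group. With probability $\Omega(1/N)$ only the chosen flag shows $1$, and the two parties then share an exact ebit. Hence $O(N^2)$ copies suffice, on average, to teleport one further copy to two group leaders and to leave each leader an ebit with every member of its group.

The leaders measure the flags of the teleported copy. With probability $1/2$ they find only zeros and hold $\gamma_0$, which has $K_{DD}(\gamma_0)\geq1/2$ for large $N$ by Eq.~\eqref{eq:dw}. They distill this key and forward it within their groups by one-time pads obtained from the remaining ebits.
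\end{proof}

\section{Conclusion}

When the honest devices may be loaded by LOCC and no party is isolated, the DI conference key capacity equals the transposition-robust key. For distillable states it is the ordinary distillable key. On such states, a DI upper bound that lies below $K_{DD}$ can therefore only reflect a restriction on the honest devices or on the protocol.

The results are asymptotic. Like $K_{DD}$, the quantity $K_\Gamma$ is regularized. Our test has very large alphabets, and its tolerance to deviations from the honest behavior comes from compactness and is not quantified.

The main case left open is that of isolated parties without auxiliary ebits, which for two parties means bound entangled states. There we have the upper bound $K_\Gamma$, and Ref.~\cite{Ver27} shows that the capacity can be positive. We also do not know whether inequality~\eqref{eq:KGupper} can be strict.

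\appendix

\section{Entropy estimates}

The continuity bound of Ref.~\cite{Win16} states that, if $\frac12\|\rho_{AB}-\sigma_{AB}\|_1\leq x\leq1$ and $A$ has dimension $D$, then
\begin{equation}\label{eq:afw}
|H(A|B)_\rho-H(A|B)_\sigma|\leq2x\log D+g(x).
\end{equation}
The function $g$ is increasing and concave, and it dominates the binary entropy. By Fano's inequality, two digits that differ with probability at most $2\delta$ therefore have conditional entropies at most $\beta$. If the digits of a keyed state agree with probability at least $1-\delta$ and its leakage is at most $\delta$, it follows that
\begin{equation}\label{eq:dw}
H(K_1|E)-\max_vH(K_1|K_v)\geq\log D-2\beta .
\end{equation}

For classical $X,X',Y,Y'$ and quantum $E$,
\begin{equation}\label{eq:transfer}
H(X|YE)\geq H(X'|Y'E)-H(X'|X)-H(Y|Y').
\end{equation}
Indeed, $H(X'|Y'E)\leq H(X'XY|Y'E)\leq H(Y|Y')+H(X|YE)+H(X'|X)$.

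\section{From one round to many}\label{app:eat}

We use entropy accumulation in the following form, which is Theorem~V.2 together with Lemma~V.5 of Ref.~\cite{DF19}. Suppose that each of $n$ sequential rounds is independently a test with probability $\mu$. Let $X_i$ contain the test flag and the inputs, drawn with fresh randomness, and let $Y_i$ be the recorded outputs. Let $s$ be a real score of the test data, with maximum $s_*$. Assume that, for every state of the devices before the round and every extension $E$, the entropy $H(Y_i|X_iE)$ is at least the expected score of a test. Put
\begin{equation}
\hat s=s_*-\frac1{\mu n}\sum_{\text{tests }i}(s_*-s_i).
\end{equation}
If an event determined by the test data has probability at least $\epsilon$ and implies $\hat s\geq h'$, where $\epsilon\leq1/2$, then conditioned on that event
\begin{equation}\label{eq:eat}
H^\epsilon_{\min}(Y^n|X^nE)\geq nh'-O\Big(\sqrt{n\log(1/\epsilon)/\mu}+\log(1/\epsilon)\Big).
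\end{equation}
The implied constant depends only on the output alphabet and on $\max s-\min s$.

The next lemma is the standard spot-checking argument~\cite{ADFRV18,RMW18}, with the number of tests made explicit.

\begin{lemma}\label{lem:eat}
Let $P$ be a behavior with a finite-dimensional realization, and let $a_1,\dots,a_N$ be the outputs on a fixed input tuple $\hat{\mathbf x}$. Suppose that $H(a_1|E)\geq h$ in every finite-dimensional realization of every behavior in some neighborhood of $P$. Let $0<R<h-\max_vH(a_1|a_v)_P$.

There is a constant $c$ such that, for every $0<\varepsilon\leq1/2$ and all large $n$, some $n$-round protocol with honest behavior $P$ produces at least $nR$ bits with error $\varepsilon$. It uses $\hat{\mathbf x}$ in all but at most $c\log(1/\varepsilon)$ rounds. It remains secure if the devices are told which earlier rounds were tests.
\end{lemma}

\begin{proof}
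Let $\phi(P')$ be the infimum of $H(a_1|E)$ over the finite-dimensional realizations of $P'$. This function is convex, because realizations can be mixed using a coin known to all devices and to Eve. For $\eta>0$, the point $(P,h-\eta)$ lies outside the closure of its epigraph. Since $\phi(P)$ is finite, separation gives an affine function $f\leq\phi$ with $f(P)\geq h-\eta$. Write $f$ as the expectation of a score $s$ under uniform inputs.

In a test round the parties use uniform inputs, and $Y_i$ contains all outputs. Otherwise they use $\hat{\mathbf x}$, and $Y_i=a_1$. They abort as soon as more than $2\mu n$ tests are drawn, or at the end if $\hat s<f(P)-\eta$. The honest devices cause such an abort with probability $e^{-\Omega(\mu n)}$.

If $a_1$ has $D_1$ values and the current behavior is $P'$, then
\begin{equation}
H(Y_i|X_iE)\geq(1-\mu)\phi(P')\geq f(P')-\mu\log D_1 .
\end{equation}
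So Eq.~\eqref{eq:eat} applies to the shifted score, with $h'=h-2\eta-\mu\log D_1$. Earlier test flags may be included in the state of the devices without affecting this argument.

Take $\epsilon=\varepsilon/10$ and $\mu=c'\log(1/\epsilon)/n$. For a large enough constant $c'$ and all large $n$, the honest abort probability above is at most $\epsilon$, and the right-hand side of Eq.~\eqref{eq:eat} is at least $n(h-3\eta)$.

The parties announce the test outputs. Party $1$ announces a reconciliation message of $n(\max_vH(a_1|a_v)_P+\eta)$ bits and a verification hash of $O(\log(N/\epsilon))$ bits, and the others announce whether verification succeeded. For honest devices, reconciliation fails with probability tending to zero. For any devices, an undetected disagreement has probability at most $\epsilon$.

The announcements reduce the smooth min-entropy by at most their total length. For small $\eta$, the leftover hash lemma~\cite{Tom16} then gives at least $nR$ bits satisfying Eq.~\eqref{eq:sec}. If the tests are passed with probability below $\epsilon$, Eq.~\eqref{eq:sec} holds trivially.
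\end{proof}

\begin{thebibliography}{99}
\bibitem{E91} A. K. Ekert, Phys. Rev. Lett. \textbf{67}, 661 (1991).
\bibitem{VV14} U. Vazirani and T. Vidick, Phys. Rev. Lett. \textbf{113}, 140501 (2014).
\bibitem{ADFRV18} R. Arnon-Friedman, F. Dupuis, O. Fawzi, R. Renner, and T. Vidick, Nat. Commun. \textbf{9}, 459 (2018).
\bibitem{RMW18} J. Ribeiro, G. Murta, and S. Wehner, ``Fully device-independent conference key agreement,'' arXiv:1708.00798v2.
\bibitem{CFH21} M. Christandl, R. Ferrara, and K. Horodecki, ``Upper bounds on device-independent quantum key distribution,'' Phys. Rev. Lett. \textbf{126}, 160501 (2021).
\bibitem{AL21} R. Arnon-Friedman and F. Leditzky, IEEE Trans. Inf. Theory \textbf{67}, 6606 (2021).
\bibitem{KHD22} E. Kaur, K. Horodecki, and S. Das, arXiv:2107.06411.
\bibitem{HWD22} K. Horodecki, M. Winczewski, and S. Das, ``Fundamental limitations on the device-independent quantum conference key agreement,'' Phys. Rev. A \textbf{105}, 022604 (2022), arXiv:2111.02467.
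\bibitem{HHHO05} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. \textbf{94}, 160502 (2005).
\bibitem{HHHO09} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, IEEE Trans. Inf. Theory \textbf{55}, 1898 (2009).
\bibitem{Ver27} T. V\'ertesi, ``Device-independent quantum key distribution from bound entanglement,'' arXiv:2612.50674.
\bibitem{HLLO06} K. Horodecki, D. Leung, H.-K. Lo, and J. Oppenheim, Phys. Rev. Lett. \textbf{96}, 070501 (2006).
\bibitem{Bus12} F. Buscemi, Phys. Rev. Lett. \textbf{108}, 200401 (2012).
\bibitem{BSCA18} J. Bowles, I. \v{S}upi\'c, D. Cavalcanti, and A. Ac\'in, Phys. Rev. Lett. \textbf{121}, 180503 (2018); Phys. Rev. A \textbf{98}, 042336 (2018).
\bibitem{SBRAH23} I. \v{S}upi\'c, J. Bowles, M.-O. Renou, A. Ac\'in, and M. J. Hoban, Nat. Phys. \textbf{19}, 670 (2023).
\bibitem{SP25} P. Sekatski and J. Pauwels, ``All entangled states are nonlocal and self-testable in the broadcast scenario,'' arXiv:2512.15656.
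\bibitem{Lim13} C. C. W. Lim, C. Portmann, M. Tomamichel, R. Renner, and N. Gisin, Phys. Rev. X \textbf{3}, 031006 (2013).
\bibitem{BKS26} A. Bluhm, G. Ko{\ss}mann, and R. Schwonnek, ``Device independent quantum key distribution with robust self-tests,'' arXiv:2603.28085.
\bibitem{NW19} A. Natarajan and J. Wright, ``NEEXP in MIP*,'' arXiv:1904.05870.
\bibitem{dlS22} M. de la Salle, ``Spectral gap and stability for groups and non-local games,'' arXiv:2204.07084.
\bibitem{DW05} I. Devetak and A. Winter, Proc. R. Soc. A \textbf{461}, 207 (2005).
\bibitem{Mer90} N. D. Mermin, Phys. Rev. Lett. \textbf{65}, 3373 (1990).
\bibitem{Tom16} M. Tomamichel, \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).
\bibitem{HHH97} M. Horodecki, P. Horodecki, and R. Horodecki, Phys. Rev. Lett. \textbf{78}, 574 (1997).
\bibitem{HPHH08} K. Horodecki, {\L}. Pankowski, M. Horodecki, and P. Horodecki, IEEE Trans. Inf. Theory \textbf{54}, 2621 (2008).
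\bibitem{VW02} G. Vidal and R. F. Werner, Phys. Rev. A \textbf{65}, 032314 (2002).
\bibitem{WTB17} M. M. Wilde, M. Tomamichel, and M. Berta, IEEE Trans. Inf. Theory \textbf{63}, 1792 (2017).
\bibitem{Win16} A. Winter, Commun. Math. Phys. \textbf{347}, 291 (2016).
\bibitem{DF19} F. Dupuis and O. Fawzi, ``Entropy accumulation with improved second-order term,'' IEEE Trans. Inf. Theory \textbf{65}, 7596 (2019).
\end{thebibliography}

\end{document}
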